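# Thompson Samplers Stop Colluding, and Optimism Keeps Them from Starting

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellers who set prices with separate bandit algorithms can learn to keep prices high without observing one another. For Thompson sampling (TS), convergence to competitive play has been proved under an additional payoff assumption, and collusive outcomes have been reported when that assumption fails. We settle the question for Gaussian TS in every prisoner's dilemma and in its $n$-player network versions. First, collusion ends almost surely. Only finitely many rounds have two or more cooperators, and each player cooperates at exactly the logarithmic rate of a stationary bandit. Second, it ends so slowly that the expected number of collusive rounds up to time $T$ is at least $T/\mathrm{polylog}(T)$. Third, optimism removes this tail. In symmetric dilemmas, inflating the index variance by a factor $\sigma$ keeps all players near one deterministic, competitive path with probability $1-O(e^{-c\sigma})$. Inflation of order $\log T$ reduces expected collusion to $O(\log T)$, and this amount is necessary up to a $\log\log T$ factor.

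## 1 Introduction

A seller can treat pricing as a bandit problem, with prices as arms and profit as reward. When rivals do the same, each algorithm is misspecified, because its rewards depend on actions that it never sees. Hansen, Misra and Pai (2021) showed that this can produce high prices. If sellers tend to post high prices in the same rounds, each credits its own price for the profit caused by the others. The basic model is the repeated prisoner's dilemma, in which the high price is called *cooperation* and the low price *defection*.

An algorithm with adversarial regret guarantees learns to defect, since defection is dominant. Algorithms that compare plain sample means have no such guarantee, and identical deterministic ones can cooperate forever (Douglas, Provost and Sundararajan, 2024).

TS is the delicate case. Its randomization is independent across players, which works against synchronization, but it also fades as data accumulate. Xiong, Chen and Gao (2024) prove that two Thompson samplers converge to Nash equilibrium under an assumption that limits how much payoffs vary with the rival's action. They report that play may become collusive without it. This leaves the question:

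> *Can independent Thompson samplers sustain collusion in the prisoner's dilemma, and how much exploration does it take to prevent it?*

### 1.1 Contributions

Yan and Zhong (2026) showed that optimism stabilizes a single Thompson sampler in a stationary environment. We carry two of their ideas into games. One is to study the drift created by the difference between an arm's current selection probability and its past share of pulls. The other is that variance inflation makes estimation noise negligible, so that the allocation becomes deterministic.

Let $M_T$ count the rounds up to $T$ in which at least two players cooperate.

- **Collusion ends almost surely** (Theorem 4.1). In every dilemma, $M_\infty<\infty$ almost surely. Payoffs may be asymmetric, externalities may be arbitrarily large, and players may use different index variances. We also obtain the sharp rate of cooperation.
- **Collusion persists in expectation** (Theorem 4.2). With Gaussian noise, vanilla TS has $\mathbb E M_T\ge T/(\log T)^C$ in every dilemma.
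- **The optimism needed to prevent it** (Theorem 4.3 and Corollary 4.4). In symmetric dilemmas, $\mathbb E M_T\le C\sigma+CTe^{-c\sigma}$. Together with Theorem 4.2, this locates the required inflation up to a $\log\log T$ factor.
- **A one-way barrier** (Lemma A.2). When a player's cooperation probability equals its past cooperation frequency, the confounding term in its drift vanishes. Eventually the player can cross this level only downward, as long as that frequency stays away from 0 and 1.

### 1.2 Related Work

**Algorithmic collusion.** Calvano et al. (2020) found collusion among Q-learners in simulations. Banchio and Mantegazza (2022) used fluid limits to explain how the estimates of independent learners become coupled. Hansen et al. (2021) analyze UCB with two prices and noiseless demand. Douglas et al. (2024) contrast deterministic learners with learners that randomize persistently. Bichler, Durmann and Oberlechner (2024) prove convergence for mean-based algorithms in classes of Bertrand games. See also Hartline (2026) and Wang and Wu (2026).

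The closest result is that of Xiong et al. (2024). Their theorem allows more than two actions, and ours does not. Within two-action dilemmas, we remove their payoff assumption, allow any number of players, and give rates.

**Dynamics of Thompson sampling.** Fan and Glynn (2022) and Han (2026) characterize pull counts in stationary bandits. Halder, Pan and Khamaru (2025) introduced variance inflation as a way to obtain stability, and Yan and Zhong (2026) extended it to any number of optimal arms. Qin and Russo (2022) study the confounding of TS by exogenous time trends. Here the trend is produced by the other learners. Abe, Ariu and Wang (2026) study TS in zero-sum games, where there is no joint gain from collusion.

### 1.3 Notations

We write $\Phi$ for the standard normal distribution function and $\overline\Phi=1-\Phi$. Recall that $\overline\Phi(z)\le\frac12e^{-z^2/2}$ for $z\ge0$. Constants $C,c>0$ may change between lines. They depend on the game and on any accuracy parameter, but not on $T$ or $\sigma$. A statement holds at *late* times if it holds after an almost surely finite random time, which may depend on the parameters already fixed.

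## 2 Preliminaries

### 2.1 Repeated Dilemmas

There are $n\ge2$ players. Player $i$ chooses $a_i=1$ (cooperate) or $a_i=0$ (defect) and has mean payoff $u_i^{a_i}(a_{-i})$.

**Definition 2.1.** The game is a *dilemma* if, for every $i$:

1. $u_i^0$ and $u_i^1$ are affine and coordinatewise nondecreasing on $[0,1]^{n-1}$;
2. $u_i^0-u_i^1\ge\delta$ on $[0,1]^{n-1}$, for some $\delta>0$;
3. $u_i^1(\mathbf 1)-u_i^0(\mathbf 0)\ge g$, for some $g>0$.

It is *symmetric* if $u_i^a(q,\dots,q)=:u^a(q)$ does not depend on $i$.

For two players, affinity is automatic, so every prisoner's dilemma is included. So are linear public-goods games, sums of prisoner's dilemmas over a network, and two-price oligopolies with linear demand and substitute goods, whenever conditions 2 and 3 hold.

Let $B\ge1$ bound all $|u_i^a|$. Let $\Lambda\ge1$ be a common Lipschitz constant for these functions in the sup norm. Put $\Delta_i=u_i^0(\mathbf 0)-u_i^1(\mathbf 0)$.

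In round $t$, player $i$ plays $A_{i,t}$ and observes only
$$R_{i,t}=u_i^{A_{i,t}}(A_{-i,t})+\xi_{i,t}.$$
Let $\mathcal F_t$ be the joint history. Given $\mathcal F_{t-1}$ and the profile $A_t$, each $\xi_{i,t}$ is mean-zero and 1-sub-Gaussian. The noises may be correlated across players.

### 2.2 Independent Thompson Sampling

In rounds 1 and 2, each player tries both actions, in either order. Let $N_{i,t}=\sum_{s\le t}A_{i,s}$, and let $\widehat\mu^a_{i,t}$ be the average reward that player $i$ has received from action $a$. For $t\ge2$, player $i$ draws
$$\theta^1\sim\mathcal N\Big(\widehat\mu^1_{i,t},\frac{\sigma_i}{N_{i,t}}\Big),\qquad \theta^0\sim\mathcal N\Big(\widehat\mu^0_{i,t},\frac{\sigma_i}{t-N_{i,t}}\Big),$$
and plays the action with the larger index in round $t+1$. All draws are conditionally independent. Vanilla TS has $\sigma_i=1$, and $\sigma_i>1$ is variance inflation.

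We drop the index $i$ when the player is clear. Define
$$x_t=\frac{N_t}{t},\qquad h_t=\frac{N_t(t-N_t)}{t},\qquad G_t=\widehat\mu^1_t-\widehat\mu^0_t .$$
The probability of cooperating in round $t+1$ is
$$p_t=\Phi(Z_t),\qquad Z_t=G_t\sqrt{h_t/\sigma}.\tag{1}$$
We call $e_t=p_t-x_t$ the player's *excess*. Finally, $M_T=\#\{t\le T:\sum_iA_{i,t}\ge2\}$.

## 3 Confounding and Optimism

### 3.1 Spurious Cooperation: An Illustrative Example

Take two players with noiseless payoffs $\beta a_j-ka_i$, where $\beta>k>0$. Then
$$G_{1,t}=-k+\beta\,\frac{\operatorname{Cov}_t(A_1,A_2)}{\operatorname{Var}_t(A_1)},$$
where the moments are empirical averages over the first $t$ rounds. Once the regression coefficient exceeds $k/\beta$, the dominated action looks better. Independent randomization does not prevent this, because a common trend in $p_{1,t}$ and $p_{2,t}$ creates covariance over time.

### 3.2 Where the Confounding Vanishes

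Let $\bar R_t$ be the player's average reward, and let $X_t=h_tG_t=\sum_{s\le t}(A_s-x_t)R_s$. Note that $h_t=\sum_{s\le t}(A_s-x_t)^2$. The standard updates for an empirical covariance give
$$X_{t+1}-X_t=\tfrac{t}{t+1}(A_{t+1}-x_t)(R_{t+1}-\bar R_t),\qquad h_{t+1}-h_t=\tfrac{t}{t+1}(A_{t+1}-x_t)^2.\tag{2}$$
Write $u^a_t=u_i^a(p_{-i,t})$. Since the players randomize independently,
$$\begin{aligned}f_t&:=\mathbb E[(A_{t+1}-x_t)(R_{t+1}-\bar R_t)\mid\mathcal F_t]\\&=p_t(1-x_t)(u^1_t-\bar R_t)-x_t(1-p_t)(u^0_t-\bar R_t)\\&=e_t\,(u^1_t-\bar R_t)-x_t(1-p_t)(u^0_t-u^1_t).\end{aligned}\tag{3}$$
The second term is the true advantage of defection and is always negative. The first term carries the confounding, and it vanishes when $e_t=0$.

Thus the drift points toward defection at $p_t=x_t$, and only noise can carry a player upward through that level. One observation moves $Z_t$ by about $(\sigma h_t)^{-1/2}$. Noise therefore loses this ability when $h_t$ becomes large, and it lacks it from the start when $\sigma$ is large.

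## 4 Theoretical Guarantees

**Long-run behavior.**

**Theorem 4.1 (Collusion ends almost surely).** *In every dilemma and for all $\sigma_1,\dots,\sigma_n>0$, the following hold almost surely.*

*(a) (Convergence to equilibrium) $p_{i,t}=t^{-1+o(1)}$ for every $i$.*

*(b) (Sharp cooperation counts) $N_{i,t}/\log t\to2\sigma_i/\Delta_i^2$ for every $i$.*

*(c) (Finite collusion) $M_\infty<\infty$.*

*Proof.* See Appendix A. ∎

Part (b) is the count that the player would have if all rivals had defected from the start. The proof does not use the rewards of the first two rounds, so it also covers Gaussian priors worth one observation per action.

**Finite horizons.** Theorem 4.1 shows that collusion in a simulation of this model is transient. The next result shows how long the transient can last.

**Theorem 4.2 (Collusion persists in expectation).** *Consider any dilemma with independent $\mathcal N(0,1)$ noises and $\sigma_i=\sigma\ge1$ for all $i$. There are constants $C_0,C$ such that, for all $T\ge3$ and $m=\lceil C_0\sigma\log T\rceil$,*
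$$\mathbb P(\text{all players cooperate in every round }m+1,\dots,T)\ge m^{-C\sigma}.$$
*In particular, $\mathbb E M_T\ge(T-m)\,m^{-C\sigma}$.*

*Proof.* See Appendix B. ∎

**Stability via variance inflation.** Determinism is what allows identical UCB learners to collude, so stabilizing TS might be expected to make matters worse. It has the opposite effect, because the deterministic path respects the barrier in (3).

**Theorem 4.3 (Optimism prevents collusion).** *Consider a symmetric dilemma with $\sigma_i=\sigma\ge1$ for all $i$. There is a continuous function $p:(0,\infty)\to(0,\frac12)$, depending only on the game, with $p(s)\to0$ as $s\to\infty$, for which the following hold.*

*(a) (Stability, uniformly in time) For every $\varepsilon>0$,*
$$\mathbb P\Big(\max_i\sup_{t\ge2}|p_{i,t}-p(t/\sigma)|>\varepsilon\Big)\le Ce^{-c\sigma}.$$

*(b) (Expected collusion) For every $T$, $\ \mathbb E M_T\le C\sigma+CTe^{-c\sigma}$.*

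*Proof.* See Appendix C. ∎

**Corollary 4.4 (The required optimism).** *Consider a symmetric dilemma with independent $\mathcal N(0,1)$ noises, and let $\sigma=\sigma_T\ge1$.*

*(a) If $\sigma_T=o(\log T/\log\log T)$, then $\mathbb E M_T=T^{1-o(1)}$.*

*(b) If $\sigma_T=C_1\log T$ with $C_1$ large enough, then $\mathbb E M_T=O(\log T)$.*

*Proof.* In case (a), $m=o(T)$ and $\sigma\log m=o(\log T)$ in Theorem 4.2. In case (b), take $C_1\ge1/c$ in Theorem 4.3(b). ∎

## 5 Proof Overview

### 5.1 Proof Overview of Theorem 4.1

We first show that, at late times, a player cannot climb through a band on which the drift (3) is negative. The rest of the argument is pathwise.

**Step 1. A time with no rising player.** A player that falls below the barrier cannot rise again for a long stretch of logarithmic time. By counting, there are late times at which every excess is at most $\varepsilon$.

**Step 2. Nobody rises first.** While all excesses are at most $4\varepsilon$, no player's environment is much better than its historical average. This extends the barrier down to $x_t=0$ and keeps every excess at most $4\varepsilon$.

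**Step 3. Pure limits.** The barrier then pushes each frequency $x_{i,t}$ to 0, unless it converges to 1.

**Step 4. No cooperative limit.** Among players whose frequency tends to 1, the last one still defecting at a constant rate is rewarded for it and does not stop.

### 5.2 Proof Overview of Theorems 4.2 and 4.3

For the lower bound, the players first defect for $m$ rounds and become confident that defection pays little. They then switch to cooperation together, which has probability $m^{-O(\sigma)}$. Their confidence suppresses defection for $e^{\Omega(m/\sigma)}$ rounds.

For the upper bound, we rescale time by $\sigma$. Inflation makes the standardized estimation errors negligible, and the process follows a differential equation. Its solution never crosses $p=x$. It reaches a neighborhood of universal defection, which the process leaves with probability at most $Ce^{-c\sigma}$.

## 6 Conclusion

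Independent Gaussian Thompson samplers cannot sustain collusion in a prisoner's dilemma, although its expected duration is nearly the whole horizon. Logarithmic variance inflation closes this gap in symmetric games.

All our results concern two actions per player. With more prices, the condition $p_t=x_t$ no longer separates the state space, and convergence remains open. We also leave open the asymmetric case of Theorem 4.3 and the $\log\log T$ factor in Corollary 4.4.

## References

- Abe, K., Ariu, K. and Wang, P.-A. (2026). Thompson sampling for learning in zero-sum games. arXiv:2610.18899.
- Banchio, M. and Mantegazza, G. (2022). Artificial intelligence and spontaneous collusion. Preprint.
- Bichler, M., Durmann, J. and Oberlechner, M. (2024). Online optimization algorithms in repeated price competition: equilibrium learning and algorithmic collusion. Preprint.
- Calvano, E., Calzolari, G., Denicolò, V. and Pastorello, S. (2020). Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review* 110.
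- Douglas, C., Provost, F. and Sundararajan, A. (2024). Naive algorithmic collusion: when do bandit learners cooperate and when do they compete? Preprint.
- Fan, L. and Glynn, P. (2022). The typical behavior of bandit algorithms. Preprint.
- Halder, B., Pan, S. and Khamaru, K. (2025). Stable Thompson sampling: valid inference via variance inflation. Preprint.
- Han, Q. (2026). Thompson sampling: precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.
- Hansen, K., Misra, K. and Pai, M. (2021). Algorithmic collusion: supra-competitive prices via independent algorithms. *Marketing Science* 40.
- Hartline, J. (2026). The economics of no-regret learning algorithms. arXiv:2601.22079.
- Qin, C. and Russo, D. (2022). Adaptivity and confounding in multi-armed bandit experiments. Preprint.
- Wang, H. and Wu, M. (2026). How learning selects equilibria and when it leads to collusion. arXiv:2610.36306.
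- Xiong, Y., Chen, N. and Gao, X. (2024). Is Thompson sampling susceptible to algorithmic collusion? Preprint.
- Yan, S. and Zhong, H. (2026). Optimism stabilizes Thompson sampling for adaptive inference. *COLT*; arXiv:2602.06014.

## Appendix A. Proof of Theorem 4.1

We use three consequences of (2): $h_t\ge\frac12$, $\ 0\le h_{t+1}-h_t\le1$, and
$$\mathbb E[h_{t+1}-h_t\mid\mathcal F_t]\ge\tfrac23p_t(1-p_t).\tag{4}$$

### A.1 Basic Estimates

**Lemma A.1.** *Almost surely, the following hold for every player $i$.*

*(i) Both actions are used infinitely often, so $h_t\to\infty$. If $p_{-i,t}\to y$, then $\widehat\mu^a_t\to u_i^a(y)$ for $a=0,1$.*

*(ii) $\bar R_t=\frac1t\sum_{s\le t}u_i^{A_{i,s}}(A_{-i,s})+o(1)\ge u_i^1(x_{-i,t})+\delta(1-x_t)-o(1)$.*

*(iii) $x_t-\frac1t\sum_{2\le\ell<t}p_\ell\to0$. Also, uniformly in $t\ge s$ as $s\to\infty$,*
$$x_t-x_s=\sum_{\ell=s}^{t-1}\frac{e_\ell}{\ell+1}+o(1).$$

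*(iv) $p_{t+1}-p_t\to0$ and $e_{t+1}-e_t\to0$.*

*Proof.* (i) Reveal the player's own action first in each round. Then $\sum_\ell\mathbf 1\{A_{i,\ell+1}=a\}(R_{\ell+1}-u^a_\ell)$ is a martingale whose predictable variation is at most $C$ times the number of uses of $a$. It is eventually constant if that number stays bounded. Otherwise it is negligible relative to that number, by the martingale strong law. So both sample means stay bounded.

If one action were used finitely often, then $h_t$ and $Z_t$ would be bounded, and $p_t$ would stay away from 0 and 1. This contradicts the conditional Borel–Cantelli lemma. The second claim follows from the same strong law.

(ii) The average noise tends to 0. Also $u_i^{a_i}(a_{-i})\ge u_i^1(a_{-i})+\delta(1-a_i)$, and $u_i^1$ is affine.

(iii) The first claim is the martingale strong law. For the second, write
$$x_{\ell+1}-x_\ell=\frac{e_\ell}{\ell+1}+\frac{A_{\ell+1}-p_\ell}{\ell+1}.$$
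The last terms sum to an $L^2$-bounded martingale, which converges.

(iv) Fix $\eta>0$ and put $v_t=(A_{i,t+1}-x_t)^2\in(0,1]$. Given $\mathcal F_t$ and the next profile, the event $\sqrt{v_t}\,|\xi_{t+1}|>\eta\sqrt{h_t}$ has probability at most $2e^{-\eta^2h_t/(2v_t)}\le Cv_t/h_t^2$. By (2),
$$\sum_t\frac{v_t}{h_t^2}\le\frac32\sum_t\frac{h_{t+1}-h_t}{h_t^2}\le C.$$
Borel–Cantelli, together with (i) and (ii), gives $X_{t+1}-X_t=o(\sqrt{h_t})$. Hence $Z_{t+1}=(1+o(1))Z_t+o(1)$. Since $\Phi((1+o(1))z+o(1))-\Phi(z)\to0$ uniformly in $z$, we get $p_{t+1}-p_t\to0$. Finally, $|x_{t+1}-x_t|\le1/t$. ∎

### A.2 The Barrier

For a given player, call a time $\ell$ *$\kappa$-descending* if $\kappa\le p_\ell\le1-\kappa$ and $f_\ell\le-\kappa$.

**Lemma A.2 (Barrier).** *Almost surely, the following hold for every player and every $\kappa>0$.*

*(a) Uniformly over intervals $[s,t)$ of $\kappa$-descending times, as $s\to\infty$,*
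$$t-s=o(s),\qquad p_t\le p_s+o(1),\qquad e_t\le e_s+o(1).$$

*(b) Let $Y$ be either $p$ or $e$, and let $\alpha<\beta$. If $s<t$ are late, $Y_s\le\alpha$ and $Y_t\ge\beta$, then some $\ell\in(s,t)$ with $\alpha<Y_\ell<\beta$ is not $\kappa$-descending.*

*Proof.* Fix rational $\kappa,\eta>0$. Call $\ell$ *regular* if it is $\kappa$-descending and $|\bar R_\ell|\le B+1$. By Lemma A.1(ii), all late descending times are regular.

At a regular time, $X_{\ell+1}-X_\ell$ has conditional mean at most $-2\kappa/3$. It is the sum of a term bounded by $2B+1$ and a term that is 1-sub-Gaussian given the actions. So there is $\lambda=\lambda(\kappa,B)>0$ with
$$\mathbb E\big[e^{\lambda(X_{\ell+1}-X_\ell+\kappa/4)}\mid\mathcal F_\ell\big]\le1.$$
Let $\mathcal B_s$ be the event that, for some $t>s$, all times in $[s,t)$ are regular and
$$X_t-X_s+\kappa(t-s)/4>\eta\sqrt{\sigma h_s}.$$
Ville's inequality gives $\mathbb P(\mathcal B_s\mid\mathcal F_s)\le\mathbf 1\{s\text{ regular}\}\,e^{-\lambda\eta\sqrt{\sigma h_s}}$. At a regular time, the right side of (4) is at least $\kappa/3$. Therefore
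$$\sum_s\mathbb P(\mathcal B_s)\le\frac3\kappa\,\mathbb E\sum_s(h_{s+1}-h_s)e^{-\lambda\eta\sqrt{\sigma h_s}}\le\frac3\kappa\int_0^\infty e^{-\lambda\eta\sqrt{\sigma(h-1)_+}}\,dh<\infty.$$

By Borel–Cantelli, every late descending interval satisfies
$$X_t\le(Z_s+\eta)\sqrt{\sigma h_s}-\kappa(t-s)/4.$$
Here $|Z_s|\le\Phi^{-1}(1-\kappa)$ and $0\le\sqrt{h_t}-\sqrt{h_s}\le(t-s)/(2\sqrt{h_s})$. Since $h_s\to\infty$, replacing $h_s$ by $h_t$ costs at most $\kappa(t-s)/8$ at late times. Dividing by $\sqrt{\sigma h_t}$ gives
$$Z_t\le Z_s+\eta-\frac{\kappa(t-s)}{8\sqrt{\sigma h_t}}.\tag{5}$$
As $\eta$ is arbitrary, $p_t\le p_s+o(1)$.

Now apply (5) to $[s,t-1)$. Both $Z_s$ and $Z_{t-1}$ are bounded and $h_{t-1}\le t/4$, so $t-s=O(\sqrt t)$. Hence $t-s=o(s)$ and $x_t-x_s=o(1)$. This proves (a).

For (b), let $t'$ be the first time after $s$ with $Y_{t'}\ge\beta$. Let $s'$ be the last time before $t'$ with $Y_{s'}\le\alpha$. Then $Y\in(\alpha,\beta)$ on $[s'+1,t')$, and $Y_{s'+1}\le\alpha+o(1)$ by Lemma A.1(iv). If this interval were descending, (a) would give $Y_{t'}\le\alpha+o(1)$, a contradiction. ∎

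For $\theta\in(0,\frac12)$, set $\gamma(\theta)=\min\{\theta/2,\ \delta\theta^2/(16B+8)\}$. At late times $|u^1_\ell-\bar R_\ell|\le2B+1$, so (3) gives
$$x_\ell\in[\theta,1-\theta]\ \text{ and }\ |e_\ell|\le\gamma(\theta)\quad\Longrightarrow\quad\ell\text{ is }\min\{\theta/2,\delta\theta^2/4\}\text{-descending}.\tag{6}$$

### A.3 Finishing the Proof

Fix a sample path on which Lemmas A.1 and A.2 hold.

**Step 1. We have $\liminf_t\max_ie_{i,t}\le0$.**

Fix $\varepsilon\in(0,1)$ and an integer $L$ with $\log L>4n/\varepsilon$. Put
$$\theta=\min\Big\{\frac\varepsilon4,\frac1{\log L}\Big\},\qquad\gamma=\min\Big\{\gamma(\theta/L),\frac{\theta}{4\log L}\Big\}.$$
Take a late $t_0$ and the window $W=[t_0,Lt_0)$. Fix a player whose excess exceeds $\varepsilon$ somewhere in $W$, and let $t^*$ be the last such time.

*Claim 1: no $s\in[t_0,t^*]$ has both $e_s\le0$ and $x_s\in[\theta,1-\theta]$.* Otherwise, let $t\le t^*$ be the first time after $s$ with $e_t\ge\gamma$. For $\ell\in[s,t]$ we have $x_\ell\ge x_ss/\ell\ge\theta/L$. Lemma A.1(iii) gives
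$$x_\ell\le1-\theta+\gamma\log L+o(1)\le1-\theta/L.$$
By (6), every $\ell\in(s,t)$ with $0<e_\ell<\gamma$ is descending. This contradicts Lemma A.2(b).

*Claim 2: $x_s\le1-\theta$ on $[t_0,t^*]$.* We have $x_{t^*}<1-\varepsilon\le1-4\theta$. If the claim failed, $x$ would cross $(1-2\theta,1-\theta]$ downward before $t^*$. By Claim 1, the excess is positive throughout this crossing. That contradicts Lemma A.1(iii).

By the two claims, each $s\in[t_0,t^*]$ has $e_s>0$ or $x_s<\theta$. In both cases $e_s>-\theta$. Lemma A.1(iii) now gives
$$1\ge x_{t^*+1}-x_{t_0}\ge\varepsilon\sum_{s\in W:\,e_s>\varepsilon}\frac1{s+1}-\theta\log L-o(1).$$
So this sum is at most $3/\varepsilon$ for each player. But $\sum_{s\in W}1/(s+1)=\log L-o(1)>3n/\varepsilon$. Hence some $s\in W$ has $e_{i,s}\le\varepsilon$ for all $i$.

**Step 2. We have $\limsup_t\max_ie_{i,t}\le0$.**

Fix $\varepsilon\le\min\{\frac18,\frac{\delta}{20\Lambda}\}$. By Step 1, choose a late $s_0$ at which every excess is at most $\varepsilon$. Suppose that $t>s_0$ is the first later time at which some player $i$ has $e_t>4\varepsilon$. Let $s\in[s_0,t)$ be the last time at which this player has $e_s\le\varepsilon$.

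We have $x_t<1-4\varepsilon$, and the excess is positive on $(s,t]$. By Lemma A.1(iii), $x_\ell\le1-3\varepsilon$ on $(s,t]$.

Consider $\ell\in(s,t)$ with $\varepsilon<e_\ell<2\varepsilon$. Then $p_\ell\in[\varepsilon,1-\varepsilon]$. Every rival $j$ has $p_{j,\ell}\le x_{j,\ell}+4\varepsilon$, so monotonicity gives $u^1_\ell\le u_i^1(x_{-i,\ell})+4\Lambda\varepsilon$. By Lemma A.1(ii),
$$u^1_\ell-\bar R_\ell\le5\Lambda\varepsilon-\delta(1-x_\ell).$$
Substituting into (3),
$$f_\ell\le10\Lambda\varepsilon^2-\delta\varepsilon(1-x_\ell)-\delta\varepsilon x_\ell\le-\delta\varepsilon/2.$$
All such $\ell$ are therefore descending, contrary to Lemma A.2(b). So every excess stays at most $4\varepsilon$ after $s_0$.

**Step 3. Each $x_{i,t}$ converges to 0 or 1.**

Fix $\theta\in(0,\frac14)$ and let $\gamma=\gamma(\theta/2)$. We claim that, at late times,
$$x_t\in[\theta,1-\theta]\quad\Longrightarrow\quad e_t\le-\gamma/2.\tag{7}$$
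Let $s=\lceil(1-\theta/4)t\rceil$. On $[s,t]$ we have $x_\ell\in[\theta/2,1-\theta/2]$, and $e_\ell\le\gamma$ by Step 2. By (6), every $\ell\in[s,t]$ with $e_\ell>-\gamma$ is descending. The interval has length proportional to $s$, so Lemma A.2(a) provides $\ell\in[s,t)$ with $e_\ell\le-\gamma$. Lemma A.2(b) then rules out $e_t\ge-\gamma/2$. This proves (7).

Suppose that $x_t\not\to1$. For every small $\theta$, there are arbitrarily late times with $x_t<1-2\theta$. After such a time, (7) and Lemma A.1(iii) keep $x$ below $1-\theta$. Since $\sum1/\ell$ diverges, they force $x$ below $\theta$. They then keep it below $2\theta$. Hence $x_t\to0$.

**Step 4. No frequency converges to 1.**

Let $y\in\{0,1\}^n$ be the limit of the frequencies, and suppose that $S=\{i:y_i=1\}$ is nonempty. By Step 2, $p_{j,t}\to0$ for $j\notin S$. Put $Q_t=\max_{i\in S}(1-p_{i,t})$. By Lemma A.1(iii), the time averages of $Q_t$ tend to 0, so $\liminf Q_t=0$.

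If $Q_t\to0$, then $(p_{j,t})_j\to y$. Lemma A.1(i) gives $\lim G_{i,t}\le-\delta$, so eventually $p_{i,t}<\frac12$. This is impossible for $i\in S$.

Hence $\limsup Q_t>2\varepsilon$ for some $0<\varepsilon\le\min\{\frac18,\frac{\delta}{20\Lambda}\}$. Choose late $s<t$ with $Q_s\ge2\varepsilon$, $Q_t\le\varepsilon$, and $Q<2\varepsilon$ on $(s,t]$. Let $i\in S$ attain $Q_s$. This player has $p_s\le1-2\varepsilon$ and $p_t\ge1-\varepsilon$.

Consider $\ell\in(s,t)$ with $1-2\varepsilon<p_\ell<1-\varepsilon$. The vector $(p_{j,\ell})_j$ is within $2\varepsilon$ of $y$. Also $x_\ell\to1$, and $\bar R_\ell\to u_i^1(y_{-i})$ by Lemma A.1(ii). Thus $|e_\ell|\le2\varepsilon$ and $|u^1_\ell-\bar R_\ell|\le3\Lambda\varepsilon$. By (3),
$$f_\ell\le6\Lambda\varepsilon^2-\delta\varepsilon/2\le-\delta\varepsilon/5.$$
This contradicts Lemma A.2(b) with $Y=p$. So $S$ is empty, and $p_{i,t}\to0$ for all $i$.

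**Step 5. Rates.**

By Lemma A.1(i), $G_t\to-\Delta_i$ and $h_t\sim N_t\to\infty$. Put $k=\Delta_i^2/(2\sigma_i)$ and $V_t=\sum_{2\le\ell<t}p_\ell$. Lévy's extension of the Borel–Cantelli lemma gives $N_t\sim V_t$ almost surely. By (1),
$$V_{t+1}-V_t=p_t=e^{-(k+o(1))V_t}.$$
The increments of $e^{k'V_t}$ are therefore eventually at least 1 when $k'>k$, and eventually at most 1 when $0<k'<k$. So $V_t/\log t\to1/k$, which proves (a) and (b).

Finally, $\sum_tp_{i,t}p_{j,t}=\sum_tt^{-2+o(1)}<\infty$ for $i\ne j$. The conditional Borel–Cantelli lemma gives (c). ∎

## Appendix B. Proof of Theorem 4.2

Choose $C_0$ so that $m\ge3$ and
$$m-1\ge\max\{16\sigma g^{-2}\log T,\ 16B/g\}.$$
Put $K=3B+2\sqrt{\sigma\log m}$. For each player, draw the noises in advance, with $\xi^a_k$ attached to the $k$-th use of action $a$. Let $\mathcal E$ be the event that, for every player,
$$\xi^1_1\in[-K-1,-K],\qquad\xi^1_2\in[K+2B+1,\,K+2B+2],$$
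$$\Big|\sum_{j=3}^k\xi^1_j\Big|\le\frac{gk}8\quad\text{and}\quad\Big|\sum_{j=1}^k\xi^0_j\Big|\le\frac{gk}8\quad\text{for all }k.$$
The second line has a positive probability that depends only on $g$. This follows from the strong law and the positivity of the Gaussian density. Hence $\mathbb P(\mathcal E)\ge ce^{-CK^2}\ge m^{-C\sigma}$. We condition on noises in $\mathcal E$.

**Defection up to round $m$.** Suppose that $2\le t\le m$ and that everyone has defected since round 3. Then $N_t=1$ and $h_t\in[\frac12,1]$. Since $g\le2B$, we have $|\widehat\mu^0_t|\le2B$, so
$$-K-3B-1\le G_t\le3B-K.$$
By (1), $m^{-C}\le p_t\le1/(2m)$. Thus, with probability at least $2^{-n}m^{-Cn}$, everyone defects in rounds $3,\dots,m$ and cooperates in round $m+1$.

**Cooperation afterwards.** Suppose that everyone has then kept cooperating, and that $N_t=k\ge2$. The first cooperative reward has mean at least $u_i^1(\mathbf 1)-2B$, and $\xi^1_1+\xi^1_2\ge2B$. Therefore
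$$\widehat\mu^1_t\ge u_i^1(\mathbf 1)-\frac g8,\qquad\widehat\mu^0_t\le u_i^0(\mathbf 0)+\frac{2B}{m-1}+\frac g8\le u_i^0(\mathbf 0)+\frac g4.$$
So $G_t\ge g/2$. Also $h_t\ge\frac12\min\{k,m-1\}$, which gives
$$1-p_t\le\tfrac12\exp\Big(-\frac{g^2\min\{k,m-1\}}{16\sigma}\Big).$$
Since $1-q\ge e^{-2q}$ for $q\in[0,\frac12]$, everyone cooperates through round $T$ with probability at least
$$\exp\Big(-n\sum_{k\ge1}e^{-g^2k/(16\sigma)}-nTe^{-g^2(m-1)/(16\sigma)}\Big)\ge e^{-C\sigma}.$$
Multiplying the three bounds proves the theorem. ∎

## Appendix C. Proof of Theorem 4.3

By enlarging $C$, we may assume that $\sigma$ exceeds any given constant.

Let $w_{i,t}\in\mathbb R^3$ consist of $N_{i,t}$, the total reward from cooperation, and the total reward from defection, each divided by $\sigma$. Then $Z_{i,t}=z(t/\sigma,w_{i,t})$, where, for $w=(v,y^1,y^0)$,
$$z(s,w)=\Big(\frac{y^1}{v}-\frac{y^0}{s-v}\Big)\sqrt{\frac{v(s-v)}s}.$$
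The symmetric fluid equation is
$$w'=\big(p,\ p\,u^1(p),\ (1-p)u^0(p)\big),\qquad p=\Phi(z(s,w)),\qquad w(0)=0.\tag{8}$$

### C.1 The Deterministic Path

Fix a horizon $S\ge1$ and put $\theta=\frac12\overline\Phi(B\sqrt S)$. Let $D_s$ be the box $[\theta s,(1-\theta)s]\times[-2Bs,2Bs]^2$. The function $z$ is smooth there and is homogeneous of degree $\frac12$ in $(s,w)$. Hence
$$z(s,\cdot)\text{ is }(C_S/\sqrt s)\text{-Lipschitz on }D_s.\tag{9}$$

Modify (8) by projecting $w$ onto $D_s$ and clipping $z$ to $[-B\sqrt s,B\sqrt s]$. The new right side is bounded and continuous, and its Lipschitz constant is integrable in $s$. So the modified equation has a unique solution on $[0,S]$.

This solution has $p\in[2\theta,1-2\theta]$, $\ |y^1|\le Bv$ and $|y^0|\le B(s-v)$. Neither modification is therefore active. Every solution of (8) obeys the same bounds. As $S$ is arbitrary, (8) has a unique solution on $[0,\infty)$. It defines the function $p(s)$ in the theorem.

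Write $x=v/s$, $\ h=v(1-x)$, $\ \mu^1=y^1/v$, $\ \mu^0=y^0/(s-v)$ and $G=\mu^1-\mu^0$.

**Lemma C.1.** *For all $s>0$, $p(s)<x(s)<\frac12$. As $s\to\infty$, we have $x\to0$, $h\to\infty$, and $\mu^a\to u^a(0)$ for $a=0,1$.*

*Proof.* Let $b=u^0-u^1\ge\delta$ and $\bar r=(y^0+y^1)/s$. Differentiation gives the analogue of (2) and (3):
$$\sqrt h\,z'=(p-x)(u^1(p)-\bar r)-x(1-p)b(p)-\tfrac12Gh',\qquad h'=(p-x)^2+p(1-p).\tag{10}$$
By affinity,
$$\mu^1=u^1\Big(\frac{\int_0^sp^2}{\int_0^sp}\Big),\qquad\mu^0=u^0\Big(\frac{\int_0^sp(1-p)}{\int_0^s(1-p)}\Big).$$
By Cauchy–Schwarz, the first ratio is at least $x$ and the second is at most $x$. Monotonicity gives $G\ge-b(x)$.

As $s\downarrow0$, we have $p\to\frac12$, $\ G\to-b(\frac12)$ and $h\sim s/4$. So $p=\frac12-(k+o(1))\sqrt s$ for some $k>0$, and $x=\frac12-(\frac23k+o(1))\sqrt s$. Thus $p<x$ for small $s$.

Suppose that $p=x$ for the first time at some $s>0$. There $x'=0$, while (10) gives
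$$\sqrt h\,z'=-x(1-x)\big(b(x)+G/2\big)\le-\tfrac12x(1-x)b(x)<0.$$
So $(p-x)'<0$, which is impossible when $p-x$ reaches 0 from below. Hence $p<x$ always, and $x$ decreases from $\frac12$ to a limit $x_\infty$.

Suppose that $x_\infty>0$, so that $h\asymp s$. Take a small $\gamma>0$. For large $s$ with $|p-x_\infty|\le\gamma$, the quantity $z$ is bounded, so $G=z/\sqrt h=o(1)$. Then (10) gives $z'\le-c/\sqrt s$. Eventually $p<x<x_\infty+\gamma$, so $p$ falls to $x_\infty-\gamma$ or below and stays there. This contradicts the fact that $x$ is the time average of $p$.

Thus $x\to0$ and $p\to0$. Since $|z|\le2B\sqrt h$, this forces $h\to\infty$. Both $v$ and $s-v$ then diverge, and $\mu^a\to u^a(0)$. ∎

### C.2 Optimism Keeps the Players on the Path

**Lemma C.2.** *Fix $S\ge1$ and $\eta>0$. With probability at least $1-Ce^{-c\sigma}$, for all $i$ and $2\le t\le S\sigma$,*
$$\|w_{i,t}-w(t/\sigma)\|_\infty\le\eta\qquad\text{and}\qquad|p_{i,t}-p(t/\sigma)|\le\eta.$$

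*Proof.* Fix a small $\rho\in(0,1)$. Sub-Gaussian bounds and a union bound show that, with probability at least $1-C_\rho e^{-c_\rho\sigma}$, both of the following hold up to time $S\sigma$:

- for every player and action, the sum of its first $k$ noises has absolute value at most $\rho\sqrt{k\sigma}$, for every $k$;
- the martingale part of every $w_{i,t}$ has sup norm at most $\rho^3$.

Work on this event. In the rest of the proof, constants do not depend on $\rho$, and $\sigma$ is large given $\rho$. Let $E_t=\max_i\|w_{i,t}-w(t/\sigma)\|_\infty$.

Since $h_t\le\min\{N_t,\,t-N_t,\,t/4\}$, the first property gives $|Z_{i,t}|\le B\sqrt{t/\sigma}+2\rho$. This is the damping of standardized errors by $\sqrt\sigma$ used by Yan and Zhong (2026). Up to time $t_1=\lceil\rho^2\sigma\rceil$, both $p_{i,t}$ and $p(t/\sigma)$ are therefore within $C\rho$ of $\frac12$. Summing the drifts gives $E_t\le C\rho^3$ for $t\le t_1$.

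Now let $t>t_1$, and suppose that $E_\ell\le\theta\ell/\sigma$ for all $\ell\in[t_1,t)$. Then $w_{i,\ell}\in D_{\ell/\sigma}$, and (9) gives
$$|p_{i,\ell}-p(\ell/\sigma)|\le CE_\ell\sqrt{\sigma/\ell}.\tag{11}$$
The conditional mean of $\sigma(w_{i,\ell+1}-w_{i,\ell})$ is a Lipschitz function of $(p_{j,\ell})_j$. By symmetry, it equals the right side of (8) when all coordinates equal $p$. The error from discretizing (8) on $[\rho^2,S]$ is at most $\rho^3$ for large $\sigma$. Hence
$$E_t\le C\rho^3+C\sum_{\ell=t_1}^{t-1}\frac{E_\ell}{\sqrt{\ell\sigma}}.$$
Gronwall's inequality gives $E_t\le C\rho^3e^{2C\sqrt S}=:C'\rho^3$.

If $C'\rho\le\theta$, then $E_t\le\theta\rho^2\le\theta t/\sigma$, so the induction continues up to $S\sigma$. By (11), the probabilities differ by at most $CC'\rho^2$ after $t_1$. Taking $\rho$ small proves the lemma. ∎

### C.3 Finishing the Proof

Let $\Delta=u^0(0)-u^1(0)$ and $\varepsilon_0=\min\{\varepsilon,\frac12,\frac{\Delta}{8\Lambda}\}$. Choose $H\ge1$ with $e^{-\Delta^2H/8}\le\varepsilon_0$. By Lemma C.1, choose $S\ge1$ such that, for all $s\ge S$,
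$$p(s)\le\varepsilon,\qquad h(s)\ge2H,\qquad|\mu^a(s)-u^a(0)|\le\Delta/16.$$
Let $t_0=\lceil S\sigma\rceil$. Apply Lemma C.2 with horizon $S+1$ and a small enough $\eta$. It gives an event $\mathcal E\in\mathcal F_{t_0}$ of probability at least $1-Ce^{-c\sigma}$ on which $|p_{i,t}-p(t/\sigma)|\le\varepsilon$ for $t\le t_0$, and every player has
$$h_{t_0}\ge H\sigma,\qquad|\widehat\mu^a_{t_0}-u^a(0)|\le\Delta/8.$$

Let $\tau$ be the first $t\ge t_0$ at which some player has $G_t>-\Delta/2$. On $\mathcal E$, for $t_0\le t<\tau$, every player satisfies
$$p_t\le e^{-\Delta^2h_t/(8\sigma)}\le\varepsilon_0.\tag{12}$$
At these times, $u^1_t\le u^1(0)+\Delta/8$ and $u^0_t\ge u^0(0)$.

Fix a player and an action $a$. Along the uses of $a$ after $t_0$, the deviations $R_{t+1}-u^a_t$ are sub-Gaussian martingale differences with a constant parameter. By Ville's inequality, with probability at least $1-2e^{-c\sigma}$, the sum of the first $k$ of them has absolute value at most $\Delta(\sigma+k)/8$ for every $k$.

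Suppose that this holds for all players and actions. On $\mathcal E$, each action was used at least $h_{t_0}\ge\sigma$ times by $t_0$. So, for all finite $t\in[t_0,\tau]$,
$$\widehat\mu^1_t\le u^1(0)+\Delta/4,\qquad\widehat\mu^0_t\ge u^0(0)-\Delta/4.$$
This gives $G_t\le-\Delta/2$, so $\tau=\infty$. We conclude that
$$\mathbb P(\mathcal E\cap\{\tau=\infty\})\ge1-Ce^{-c\sigma}.$$
On this event, both $p_{i,t}$ and $p(t/\sigma)$ lie in $[0,\varepsilon]$ for all $t\ge t_0$. This proves (a).

For (b), take $\varepsilon=\frac12$. At least two players cooperate in round $t+1$ with conditional probability at most $\sum_{i<j}p_{i,t}p_{j,t}\le n\sum_ip_{i,t}^2$. Hence
$$\mathbb E M_T\le t_0+CTe^{-c\sigma}+n\sum_i\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t_0\le t<\tau}p_{i,t}^2\Big].$$
When $p_t\le\frac12$, (4) gives $p_t\le3\,\mathbb E[h_{t+1}-h_t\mid\mathcal F_t]$. We use this for one factor of $p_t^2$ and (12) for the other:
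$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t_0\le t<\tau}p_t^2\Big]\le3\,\mathbb E\sum_t(h_{t+1}-h_t)e^{-\Delta^2h_t/(8\sigma)}\le3\int_0^\infty e^{-\Delta^2(h-1)/(8\sigma)}\,dh\le C\sigma.$$
Since $t_0\le C\sigma$, part (b) follows. ∎
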